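# THE UNIFIED PHASE I - PHASE II METHOD: CONVERGENCE OF BOUNDED SEQUENCES FOR FINITE ANALYTIC PROBLEMS, AND ITS FAILURE FOR SEMI-INFINITE ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether the iterates of the unified phase I - phase II method of Polak and He converge when the data are real analytic, and neither convexity nor a constraint qualification is assumed. For problems defined by finitely many functions, we prove that every bounded sequence constructed by the method converges. Its length can nevertheless be infinite, even in the plane with quadratic constraints. The proof uses functions that are nearly conserved along the iterates, and gives a convergence criterion that applies to other methods as well. For semi-infinite problems the statement is false: we exhibit polynomial constraints, indexed by an interval, for which the iterates approach an entire circle. One additional test in the step size rule restores the convergence of bounded sequences for analytic semi-infinite problems.

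## KEY WORDS

method of feasible directions, semi-infinite optimization, convergence of iterates, constraint qualification, Lipschitz stratification.

## 1. INTRODUCTION

Let $\mathbf m \triangleq \{1,\dots,m\}$, and consider the problem

$$\mathbf P:\quad \min\{\,\psi^0(x)\mid \psi^j(x)\le 0,\ j\in\mathbf m\,\},\qquad \psi^j(x)\triangleq\max_{y\in Y_j}\phi^j(x,y), \tag{1.1}$$

where $x\in\mathbb R^n$ and $Y_0,\dots,Y_m$ are compact. We call $\mathbf P$ *finite* if all the $Y_j$ are finite sets.

The classical theory of methods of feasible directions [Zou.1, Top.1, Pir.1, Pol.1] shows that accumulation points are stationary. In [Pol.2], Polak and He gave a method that treats feasible and infeasible points by the same rules. They proved that the whole sequence converges if all the functions are strongly convex and a strictly feasible point exists. It is natural to ask what remains of this conclusion without these hypotheses.

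Smoothness alone is not enough, even without constraints [Abs.1]. The usual remedy is to assume analytic or tame data and apply the Łojasiewicz inequality [Kur.1, Abs.1, Att.1]. Bolte and Pauwels [Bol.1] carried this argument over to the moving balls method and to versions of sequential quadratic programming, under qualifications of Mangasarian-Fromovitz type. Recent analyses that need no constraint qualification [Jia.1, Li.1] bound a Fritz John residual, which does not imply convergence of the iterates.

The Łojasiewicz argument establishes convergence by showing that the sequence has *finite length*: $\sum_i\|x_{i+1}-x_i\|<\infty$. For the method of [Pol.2] this property can fail. Near a degenerate point, the iterates may cross a narrowing feasible region from side to side forever. The question is whether these oscillations can add up to a net drift. For analytic data and bounded sequences we obtain the following answers.

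(i) If $\mathbf P$ is finite, the unmodified method converges, from any starting point and for any values of its parameters (Theorem 3.1). The length may be infinite (Theorem 5.1(i)).

(ii) If two of the $Y_j$ are intervals, the method can fail to converge from an open set of starting points, even for polynomial data (Theorem 5.1(ii)).

(iii) With one more test in the step size rule, the method converges, with finite length, for compact semi-algebraic sets $Y_j$ (Theorem 6.1).

The main result is (i). It follows from a general criterion (Theorem 4.2). Suppose that each step of a bounded sequence is a linear combination of the gradients of finitely many analytic functions, which may depend on one monotone parameter. If the squared steps and the complementarity errors are summable, then the sequence converges. The coefficients may have any sign and any size. The criterion also removes the constraint qualification from the convergence of the iterates of the moving balls method on analytic problems (Corollary 4.1).

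To prove the criterion, we approximate each coordinate by a function whose gradient is Lipschitz and tangent to a given singular set. Such a function hardly changes along the iterates, however much they oscillate. Continuously differentiable approximations with tangent gradients were constructed by Drusvyatskiy and Larsson [Dru.1]. We need a Lipschitz bound on the gradient that is uniform in a parameter, and we derive it from the stratifications of Mostowski and Parusiński [Mos.1, Par.1]. The closest use of these stratifications known to us is by Lai and Song [Lai.1], who proved convergence of bounded subgradient sequences with step sizes of order $1/i$ by projecting them onto strata.

## 2. PRELIMINARY RESULTS

The following assumption is in force throughout.

**Assumption 2.1 :** For $j=0,\dots,m$, the set $Y_j$ is nonempty, compact and semi-algebraic, and $\phi^j$ is real analytic on a neighborhood of $\mathbb R^n\times Y_j$. ■

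We use the notation of [Pol.2]. Let $\psi\triangleq\max_{j\in\mathbf m}\psi^j$ and $\psi_+\triangleq\max\{0,\psi\}$. For a steering parameter $\gamma>0$, let

$$F_z(x)\triangleq\max\{\,\psi^0(x)-\psi^0(z)-\gamma\psi_+(z),\ \psi(x)-\psi_+(z)\,\}. \tag{2.1a}$$

Let $\hat F_z(x)$ be obtained from $F_z(x)$ by replacing each $\phi^j(x,y)$ with

$$\phi^j(z,y)+\langle\nabla_x\phi^j(z,y),x-z\rangle+\tfrac12\|x-z\|^2 .$$

The optimality function and the search direction are

$$\theta(x)\triangleq\min_h\hat F_x(x+h),\qquad h(x)\triangleq\arg\min_h\hat F_x(x+h). \tag{2.1b}$$

We write $\omega\triangleq-\theta$. Finally, $G(x)$ is the convex hull of the vectors

$$\begin{bmatrix}\psi^0(x)-\phi^0(x,y)+\gamma\psi_+(x)\\ \nabla_x\phi^0(x,y)\end{bmatrix},\ y\in Y_0,\qquad \begin{bmatrix}\psi_+(x)-\phi^j(x,y)\\ \nabla_x\phi^j(x,y)\end{bmatrix},\ y\in Y_j,\ j\in\mathbf m . \tag{2.1c}$$

Their first components are nonnegative.

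**Proposition 2.1 [Pol.2] :** The functions $\theta$ and $h$ are continuous. For each $x$ there is $(\xi^0,\xi)\in G(x)$ such that

$$h(x)=-\xi,\qquad \omega(x)=\xi^0+\tfrac12\|\xi\|^2 . \tag{2.2}$$

Moreover, $\theta(x)=0$ if and only if $x$ is a feasible Fritz John point of $\mathbf P$ or an infeasible stationary point of $\psi$. ■

**Lemma 2.1 :** For each closed ball $K$ there is an $M$ such that

$$\tfrac14\|h(x)\|^2-\omega(x)\le F_x(x')+M\|x'-x\|^2,\qquad \forall\,x,x'\in K. \tag{2.3}$$

**Proof :** Let $L$ be a Lipschitz constant on $K$ for all the $\nabla_x\phi^j(\cdot,y)$, and let $d=x'-x$. Then $\hat F_x(x')\le F_x(x')+\frac12(L+1)\|d\|^2$. By strong convexity,

$$\hat F_x(x')\ge-\omega(x)+\tfrac12\|d-h(x)\|^2\ge-\omega(x)+\tfrac14\|h(x)\|^2-\tfrac12\|d\|^2 .$$

Hence (2.3) holds with $M=1+L/2$. ■

We call a set or a map *definable* if it is globally subanalytic. A family $\{X_t\}$ is definable if $\{(p,t)\mid p\in X_t\}$ is definable. Semi-algebraic maps, and restrictions of analytic functions to compact semi-algebraic sets, are definable. So is anything obtained from definable objects by a first order formula. This includes suprema, derivatives, tangent spaces and convex envelopes. In particular, $\psi^j$, $\omega$ and $h$ are definable on every closed ball.

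**Proposition 2.2 [Dri.1, Dri.2] :**

(i) A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

(ii) If $x(t)$, $0<t<\bar t$, is a bounded definable curve, then it is $C^1$ for small $t$, and $\|\dot x(t)\|=O(t^{\kappa-1})$ for some $\kappa\in(0,\frac12]$. If $s(t)>0$ is definable, then $|\dot s(t)|/s(t)=O(1/t)$ as $t\downarrow0$.

(iii) A definable function on an open set is $C^1$ on an open definable subset whose complement has lower dimension.

(iv) A bounded definable function on $K\times(0,\bar t)$ that is continuous in $x\in K$ for each $t$ is jointly continuous after $\bar t$ is reduced. ■

The next three results are needed only in Section 4.

**Proposition 2.3 [Par.1, Hal.1] :** Let $\{X_t\}$ be a definable family of compact subsets of a ball in $\mathbb R^N$, each having an isolated point. There are definable families of closed sets $\emptyset=X_t^{-1}\subset X^0_t\subset\dots\subset X^N_t=X_t$, and a constant $C$ independent of $t$, with the following properties.

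(i) Each $S^k_t\triangleq X^k_t\setminus X^{k-1}_t$ is empty or a $k$-dimensional $C^1$ manifold.

(ii) Call a vector field $V$ on a subset of $X_t$ *tangent* if $V(p)\in T_pS^k_t$ whenever $p\in S^k_t$. If $k\ge1$ and $X^{k-1}_t\subset E\subset X^k_t$, then every tangent field on $E$ with Lipschitz constant $M$ extends to a tangent field on $X^k_t$ with Lipschitz constant $CM$. ■

Such a filtration is a *Lipschitz stratification*. Property (ii) is Parusiński's reformulation of Mostowski's inequalities, and $C$ depends only on $N$ and the constants in those inequalities. Halupczok and Yin [Hal.1] proved that these constants can be chosen independently of $t$. The isolated point ensures that $X^0_t\ne\emptyset$.

**Proposition 2.4 [Kur.2] :** Every definable family is the union of finitely many definable families $\{A_t\}$ with the following property. Any two points $p,q\in A_t$ are joined in $A_t$ by an arc of length at most $C\|p-q\|$, where $C$ is independent of $t$. ■

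**Proposition 2.5 [Aza.1] :** Let $\emptyset\ne E\subset\mathbb R^N$, and let $\nu:E\to\mathbb R^N$ satisfy

$$\|\nu(p)-\nu(q)\|\le M\|p-q\|,\qquad|\langle\nu(p),q-p\rangle|\le M\|p-q\|^2,\qquad\forall\,p,q\in E. \tag{2.4a}$$

Let $\eta$ be the convex envelope of the function

$$p\mapsto\inf_{q\in E}\{\langle\nu(q),p-q\rangle+\tfrac{5M}2\|p-q\|^2\}+\tfrac{5M}2\|p\|^2 . \tag{2.4b}$$

Then $\zeta\triangleq\eta-\frac{5M}2\|\cdot\|^2$ has a $5M$-Lipschitz gradient, and $\zeta=0$, $\nabla\zeta=\nu$ on $E$. ■

This is the explicit form of the Whitney extension theorem in [Aza.1], applied to the jet $(0,\nu)$. The hypothesis required there follows from (2.4a), because $5/4-1/20\ge1$. The formula shows that $\zeta$ is definable in $(p,t)$ whenever $E$ and $\nu$ depend definably on $t$.

Below, $C$ denotes a constant that may change from line to line. It never depends on the current point, the iteration index or $t$.

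## 3. THE ALGORITHM

**Algorithm 3.1 (Unified Phase I - Phase II Method [Pol.2]) :**

Parameters : $\gamma>0$, $\alpha,\beta\in(0,1)$.

Data : $x_0\in\mathbb R^n$.

Step 0 : Set $i=0$.

Step 1 : Compute $\theta(x_i)$ and $h_i=h(x_i)$.

Step 2 : Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$F_{x_i}(x_i+\lambda h_i)\le\alpha\lambda\theta(x_i). \tag{3.1}$$

Step 3 : Set $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. ■

**Lemma 3.1 :** For each closed ball $K$ there is an $L\ge1$ such that, for $x\in K$ and $0<\lambda\le1/L$,

$$\psi^0(x+\lambda h(x))\le\psi^0(x)+\lambda[\gamma\psi_+(x)-\omega(x)], \tag{3.2a}$$

$$\psi(x+\lambda h(x))\le(1-\lambda)\psi(x)+\lambda[\psi_+(x)-\omega(x)]. \tag{3.2b}$$

In particular, (3.1) holds for such $\lambda$ if $x_i\in K$.

**Proof :** Let $L\ge1$ be a Lipschitz constant for the gradients on a ball that contains $K$ and all points $x+h(x)$, $x\in K$. With $h=h(x)$,

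$$\phi^j(x+\lambda h,y)\le(1-\lambda)\phi^j(x,y)+\lambda\big[\phi^j(x,y)+\langle\nabla_x\phi^j(x,y),h\rangle+\tfrac12\|h\|^2\big].$$

By (2.1b), the bracket is at most $\psi^0(x)+\gamma\psi_+(x)-\omega(x)$ if $j=0$, and at most $\psi_+(x)-\omega(x)$ otherwise. This gives (3.2a-b), and these imply $F_x(x+\lambda h)\le-\lambda\omega(x)$. ■

We call $\{x_i\}$ a *descent sequence* if $x_{i+1}=x_i+\lambda_ih(x_i)$, with $\lambda_i\in(0,1]$, and

$$\psi(x_i)>0\ \Rightarrow\ \psi(x_{i+1})\le\psi(x_i)-\alpha\lambda_i\omega(x_i), \tag{3.3a}$$

$$\psi(x_i)\le0\ \Rightarrow\ \psi(x_{i+1})\le0,\quad\psi^0(x_{i+1})\le\psi^0(x_i)-\alpha\lambda_i\omega(x_i). \tag{3.3b}$$

Algorithm 3.1 constructs descent sequences, and so does the earlier method with two step size rules recalled in [Pol.2]. A descent sequence is either always infeasible or eventually feasible. If it is bounded, then in both cases

$$\sum_i\lambda_i\omega(x_i)<\infty . \tag{3.4}$$

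If $\omega(x_i)=0$ for some $i$, the sequence is constant from then on.

We can now state the main result. Its proof is completed in Section 4.

**Theorem 3.1 :** Suppose that Assumption 2.1 holds and that $\mathbf P$ is finite. Then every bounded descent sequence converges. In particular, every bounded sequence constructed by Algorithm 3.1 converges to a point $x^*$ with $\theta(x^*)=0$. ■

Sequences that remain infeasible can be handled by a curve argument in the manner of [Kur.1], thanks to the steering term. Here $\mathbf P$ need not be finite.

**Lemma 3.2 :** A bounded descent sequence with $\psi(x_i)>0$ for all $i$ has finite length.

**Proof :** Let $K$ be a closed ball containing the sequence, and let $v(x)\triangleq\psi(x)-\lim_i\psi(x_i)$. We may assume that $\omega(x_i)>0$ for all $i$, so that $v(x_i)>0$ and $v(x_i)\downarrow0$.

By Proposition 2.2(i), for all small $t>0$ we can choose, definably, a minimizer $x(t)$ of $\omega$ on $\{x\in K\mid v(x)=t\}$. Let $\kappa$ be as in Proposition 2.2(ii). For a constant $c>0$, put

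$$\delta=ct^{2-\kappa},\qquad x=x(t),\qquad x'=x(t-\delta).$$

For small $t$ we have $\|x'-x\|\le Cct$, $\psi_+(x)\ge t$, and $\psi(x')-\psi_+(x)=-\delta$. Since $\psi^0$ is Lipschitz on $K$,

$$\psi^0(x')-\psi^0(x)-\gamma\psi_+(x)\le(Cc-\gamma)t\le-\delta,$$

provided that $c$ and $t$ are small. Hence $F_x(x')=-\delta$, and (2.3) gives $\omega(x)\ge\delta-Ct^2\ge\delta/2$.

Thus $\omega\ge\frac c2v^{2-\kappa}$ at all points of $K$ where $v$ is small and positive. Write $v_i=v(x_i)$. By (2.2), (3.3a) and the concavity of $t^{\kappa/2}$, for large $i$,

$$\|x_{i+1}-x_i\|\le\lambda_i\sqrt{2\omega(x_i)}\le C\lambda_i\omega(x_i)v_i^{\kappa/2-1}\le C\big(v_i^{\kappa/2}-v_{i+1}^{\kappa/2}\big).$$

The right hand side is summable. ■

## 4. CONVERGENCE WITHOUT FINITE LENGTH

We begin with the approximation theorem on which the argument rests.

**Theorem 4.1 :** Let $\{X_t\}$ be a definable family of compact subsets of a closed ball $B\subset\mathbb R^N$. Let $\varphi$ be a linear function, and let $\varepsilon>0$. Then there is a definable family of $C^1$ functions $Z_t$ on $\mathbb R^N$ such that

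(i) $|Z_t-\varphi|\le\varepsilon$;

(ii) $\nabla Z_t$ is bounded and Lipschitz on $B$, with constants independent of $t$;

(iii) for each $p\in X_t$, the vector $\nabla Z_t(p)$ is the velocity at $p$ of a $C^1$ curve in $X_t$.

**Proof :** After adding a fixed point outside $B$ to every $X_t$ and enlarging $B$, we can apply Proposition 2.3. Split each family $\{S^k_t\}$ according to Proposition 2.4. List all the resulting families as $A^1,\dots,A^r$, in order of nondecreasing $k$. From now on we suppress $t$.

We construct definable families $Z^0=\varphi,Z^1,\dots,Z^r$ that satisfy (ii), such that $|Z^l-Z^{l-1}|\le\varepsilon/r$ and $\nabla Z^l$ is tangent on $A^1\cup\dots\cup A^l$. Then $Z=Z^r$ satisfies (i)-(iii).

Suppose that $Z^{l-1}$ has been constructed. Write

$$V=\nabla Z^{l-1},\qquad A=A^l\subset S^k,\qquad E=A^1\cup\dots\cup A^{l-1},$$

so that $X^{k-1}\subset E\subset X^k$. For those $t$ for which $A$ is empty, put $Z^l=Z^{l-1}$. Let $P_p$ be the orthogonal projection onto the tangent space at $p$ of the stratum containing $p$. Define

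$$\nu(p)\triangleq(I-P_p)V(p),\qquad p\in X^k. \tag{4.1}$$

Then $\nu$ is definable and bounded, and it vanishes on $E$.

(a) *The field $\nu$ is Lipschitz on $X^k$, uniformly in $t$.* If $k=0$, then $\nu=V$. Let $k\ge1$, and let $d(p)$ be the distance from $p$ to $X^{k-1}$.

Take $p,q\in S^k$ and a unit vector $e\in T_pS^k$. The field equal to $0$ on $X^{k-1}$ and to $e$ at $p$ is tangent, with Lipschitz constant $1/d(p)$. Extending it by Proposition 2.3(ii), we find a vector in $T_qS^k$ within $C\|p-q\|/d(p)$ of $e$. Since the two tangent spaces have the same dimension,

$$\|P_p-P_q\|=\|(I-P_q)P_p\|\le C\|p-q\|/d(p). \tag{4.2}$$

Next, extend the restriction of $V$ to $X^{k-1}$ to a tangent Lipschitz field $W$ on $X^k$, and put $U=V-W$. Then $\nu(p)=(I-P_p)U(p)$. The field $U$ is Lipschitz and vanishes on $X^{k-1}$, so $\|U(p)\|\le Cd(p)$. Hence, for $p,q\in S^k$,

$$\|\nu(p)-\nu(q)\|\le\|U(p)-U(q)\|+\|P_p-P_q\|\,\|U(p)\|\le C\|p-q\|.$$

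If $p\in S^k$ and $q\in X^{k-1}$, then $\|\nu(p)-\nu(q)\|\le Cd(p)\le C\|p-q\|$. This proves (a).

(b) *For $p,q\in E\cup A$, we have $|\langle\nu(p),q-p\rangle|\le C\|p-q\|^2$.* If $p\in E$, then $\nu(p)=0$. If $q\in E$, then $\|\nu(p)\|\le C\|p-q\|$ by (a).

If $p,q\in A$, join them by an arc $c(\cdot)$ in $A$ of length at most $C\|p-q\|$, parametrized by arc length. Almost everywhere, $\dot c$ is tangent to $S^k$, and hence orthogonal to $\nu(c)$. Therefore, by (a),

$$|\langle\nu(p),q-p\rangle|=\Big|\int\langle\nu(p)-\nu(c),\dot c\rangle\Big|\le C\|p-q\|^2 .$$

(c) By (a) and (b), Proposition 2.5 applies to $\nu$ on $E\cup A$, with $M$ independent of $t$. The resulting function $\zeta$ is definable in $(p,t)$ and satisfies (ii). Put

$$\chi(\tau)\triangleq\frac{\tau}{1+(r\tau/\varepsilon)^2},\qquad Z^l\triangleq Z^{l-1}-\chi\circ\zeta . \tag{4.3}$$

We have $|\chi|\le\varepsilon/r$, and $\chi'$, $\chi''$ are bounded. Hence $Z^l$ satisfies (ii) and is within $\varepsilon/r$ of $Z^{l-1}$. On $E\cup A$ we have $\zeta=0$, and $\chi'(0)=1$. Thus $\nabla Z^l=V-\nu$ there, which is tangent. This completes the induction. ■

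The functions $Z_t$ are also regular in $t$.

**Lemma 4.1 :** Let $K$ be a closed ball. Let $Z:K\times(0,\bar t)\to\mathbb R$ be bounded, definable, and Lipschitz in $x$ uniformly in $t$. Then there is a $\kappa>0$ such that, for all $x\in K$ and all sufficiently small $0<t'\le t$,

$$|Z(x,t)-Z(x,t')|\le C(t^\kappa-t'^{\,\kappa}). \tag{4.4}$$

**Proof :** By Proposition 2.2(iii)-(iv), we may assume that $Z$ is continuous, and that it is $C^1$ on an open definable set $\Omega$ whose complement has lower dimension. For small $t$, let

$$D(t)\triangleq\sup\{\,|\partial_tZ(x,t)|\mid(x,t)\in\Omega\,\}\in[0,\infty].$$

Choose a definable curve with $(x(t),t)\in\Omega$ and $|\partial_tZ(x(t),t)|\ge\min\{D(t)/2,1/t\}$. Both $x(t)$ and $Z(x(t),t)$ are bounded. By Proposition 2.2(ii), for some $\kappa>0$,

$$\partial_tZ(x(t),t)=\frac{d}{dt}Z(x(t),t)-\langle\nabla_xZ(x(t),t),\dot x(t)\rangle=O(t^{\kappa-1}).$$

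Hence $D(t)=O(t^{\kappa-1})$. For $x$ in a dense subset of $K$, all but finitely many points of $\{x\}\times(0,\bar t)$ lie in $\Omega$. For these $x$, integration gives (4.4). By continuity, it holds for all $x\in K$. ■

**Theorem 4.2 :** Let $g^1,\dots,g^J:\mathbb R^n\times\mathbb R\to\mathbb R$ be real analytic. Let $\{x_i\}\subset\mathbb R^n$ be bounded, and let $\{t_i\}\subset\mathbb R$ be bounded and monotone. Suppose that there are real numbers $b^j_i$ such that

$$x_{i+1}=x_i-\sum_{j=1}^Jb^j_i\nabla_xg^j(x_i,t_i), \tag{4.5a}$$

$$\sum_{i=0}^\infty\Big(\|x_{i+1}-x_i\|^2+\sum_{j=1}^J|b^j_i\,g^j(x_i,t_i)|\Big)<\infty . \tag{4.5b}$$

Then $\{x_i\}$ converges.

**Proof :** After a translation, and a reflection if necessary, of the variable $t$, we may assume that $t_i\downarrow0$. Let $K$ be a closed ball containing $\{x_i\}$. Write the points of $\mathbb R^n\times\mathbb R^J$ as $(x,z)$, and let $e_j$ be the coordinate vectors of $\mathbb R^J$. For $t\in[0,t_0]$, put

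$$X_t\triangleq(K\times\{0\})\ \cup\ \bigcup_{j=1}^J\{\,(x,g^j(x,t)e_j)\mid x\in K\,\}. \tag{4.6}$$

Fix $\varepsilon>0$ and a linear function $\varphi$ of $x$. Let $Z_t$ be given by Theorem 4.1, and put $Z(x,t)\triangleq Z_t(x,0)$. We claim that, for all $x\in K$, all $t\in[0,t_0]$ and all $j$,

$$|\langle\nabla_xZ(x,t),\nabla_xg^j(x,t)\rangle|\le C|g^j(x,t)|. \tag{4.7}$$

(Bounds of this kind for Lipschitz tangent fields go back to [Par.1].)

Suppose first that $g^j(x,t)\ne0$. Let $p=(x,0)$ and $p'=(x,g^j(x,t)e_j)$. Near $p$, the set $X_t$ lies in the hyperplane $z^j=0$. Near $p'$, it lies in the hypersurface $z^j=g^j(\cdot,t)$. Theorem 4.1(iii) therefore gives

$$\partial_{z^j}Z_t(p)=0,\qquad\partial_{z^j}Z_t(p')=\langle\nabla_xZ_t(p'),\nabla_xg^j(x,t)\rangle .$$

Since $\|\nabla Z_t(p)-\nabla Z_t(p')\|\le C|g^j(x,t)|$ and $\nabla_xg^j$ is bounded, (4.7) follows. By continuity, it extends to the closure of $\{x\in K\mid g^j(x,t)\ne0\}$. At the remaining points of $K$ we have $\nabla_xg^j(x,t)=0$. This proves the claim.

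It follows from Taylor's formula, (4.5a) and (4.7) that

$$|Z(x_{i+1},t_i)-Z(x_i,t_i)|\le C\Big(\|x_{i+1}-x_i\|^2+\sum_j|b^j_ig^j(x_i,t_i)|\Big), \tag{4.8a}$$

which is summable by (4.5b). Either $t_i=0$ for all large $i$, or $t_i>0$ for all $i$ and Lemma 4.1 applies. In both cases there is a $\kappa>0$ such that, for large $i$,

$$|Z(x_{i+1},t_{i+1})-Z(x_{i+1},t_i)|\le C(t_i^\kappa-t_{i+1}^\kappa), \tag{4.8b}$$

which is also summable.

Hence $Z(x_i,t_i)$ converges. Since $|Z(x_i,t_i)-\varphi(x_i)|\le\varepsilon$, we obtain

$$\limsup_{i\to\infty}\varphi(x_i)-\liminf_{i\to\infty}\varphi(x_i)\le2\varepsilon .$$

As $\varepsilon$ and $\varphi$ are arbitrary, $\{x_i\}$ converges. ■

**Proof of Theorem 3.1 :** By Lemma 3.2 and (3.3b), we may assume that all the $x_i$ are feasible. Then $t_i\triangleq\psi^0(x_i)$ is bounded and monotone. Consider the finitely many analytic functions

$$\phi^0(x,y)-t,\quad y\in Y_0,\qquad\qquad\phi^j(x,y),\quad y\in Y_j,\ j\in\mathbf m,$$

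and list them as $g^1,\dots,g^J$. Since $\psi_+(x_i)=0$, the vectors (2.1c) at $x_i$ are $(|g^l(x_i,t_i)|,\nabla_xg^l(x_i,t_i))$. By Proposition 2.1, there are weights $\mu^l_i\ge0$ such that

$$h(x_i)=-\sum_l\mu^l_i\nabla_xg^l(x_i,t_i),\qquad\omega(x_i)=\sum_l\mu^l_i|g^l(x_i,t_i)|+\tfrac12\|h(x_i)\|^2 .$$

Thus (4.5a) holds with $b^l_i=\lambda_i\mu^l_i$, and the $i$-th term of (4.5b) is at most $2\lambda_i\omega(x_i)$. By (3.4) and Theorem 4.2, the sequence converges to some $x^*$.

For Algorithm 3.1, Lemma 3.1 gives $\lambda_i\ge\beta/L$. Hence (3.4) and the continuity of $\theta$ imply that $\theta(x^*)=0$. ■

Theorem 4.2 is not tied to this search direction. For example, consider the problem $\min\{f^0(x)\mid f^j(x)\le0,\ j\in\mathbf m\}$, where $\nabla f^j$ has Lipschitz constant $L_j>0$. The moving balls method [Aus.1] starts from a feasible point and sets $x_{i+1}=x_i+d_i$, where $d_i$ solves

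$$\min_d\{\langle\nabla f^0(x_i),d\rangle+\tfrac{L_0}2\|d\|^2\mid f^j(x_i)+\langle\nabla f^j(x_i),d\rangle+\tfrac{L_j}2\|d\|^2\le0,\ j\in\mathbf m\}. \tag{4.9}$$

**Corollary 4.1 :** If the $f^j$ are real analytic, then every bounded sequence constructed by the moving balls method converges.

**Proof :** All the iterates are feasible, and we may assume that $d_i\ne0$. Then $d_i/2$ is strictly feasible for (4.9), so multipliers $\mu^j_i\ge0$ exist. With $M_i=L_0+\sum_j\mu^j_iL_j$, they satisfy

$$M_id_i=-\nabla f^0(x_i)-\sum_j\mu^j_i\nabla f^j(x_i),\qquad f^0(x_i)-f^0(x_{i+1})\ge\sum_j\mu^j_i|f^j(x_i)|+\tfrac12M_i\|d_i\|^2 .$$

Since $M_i\ge L_0$, Theorem 4.2 applies to the functions $f^0(x)-t,f^1,\dots,f^m$, with $t_i=f^0(x_i)$. ■

## 5. TWO EXAMPLES

Fix $\gamma>0$ and $\alpha,\beta\in(0,1)$. Put $\sigma\triangleq10/(1-\alpha)$ and

$$g^1(u,w)\triangleq\tfrac12(w+u)^2-\sigma u^2,\qquad g^2(u,w)\triangleq2w^2+2wu+(5-\sigma)u^2 . \tag{5.1}$$

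**Finite Problem :** With $x=(u,w)\in\mathbb R^2$,

$$\min\{\,u\mid-u\le0,\ g^1(u,w)\le0,\ g^2(u,w)\le0\,\}. \tag{5.2}$$

**Semi-Infinite Problem :** With $x=(u,w,a,b)\in\mathbb R^4$, $q^1(x)\triangleq b+wa$ and $q^2(x)\triangleq a+wb$,

$$\min\{\,u\mid-u\le0,\ \ g^j(u,w)-\tfrac12(q^j(x)-y)^2\le0\ \ \forall\,y\in[-1,1],\ j=1,2\,\}. \tag{5.3}$$

Near the origin, the two problems have the same constraint functions $\psi^j$. They differ in the approximations $\hat F_x$.

**Theorem 5.1 :**

(i) For (5.2) there is a nonempty open set of starting points from which Algorithm 3.1 constructs a sequence of infinite length that converges to the unique minimizer.

(ii) For (5.3) there is a nonempty open set of starting points from which Algorithm 3.1 constructs a bounded sequence whose accumulation points form a circle of global minimizers.

**Proof :** We begin with (ii). Let $I_1=[1-4\delta,1+4\delta]$, $I_2=[-1-\delta,-1+\delta]$, and

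$$R_j\triangleq\{\,x\mid0<u\le\bar u,\ w/u\in I_j,\ a^2+b^2\le\rho^2\,\},\qquad j=1,2.$$

We choose $\delta$ small first, then $\rho$, and then $\bar u$. The constants in $O(\cdot)$ depend only on $\sigma$ until part (c). Since $\sigma>10$, the points of $R_j$ are strictly feasible, and $\partial_ug^j<0$ on $R_j$.

(a) *The search direction.* Let $x\in R_j$, and write $h=(h^u,h^w,h^a,h^b)$. For $h$ in a fixed neighborhood of $0$, the linearization of the $l$-th semi-infinite constraint is maximized at $y=q^l(x)+\langle\nabla q^l(x),h\rangle$. Its maximum is

$$m^l(h)\triangleq g^l+\langle\nabla g^l,h\rangle+\tfrac12\langle\nabla q^l,h\rangle^2,\qquad l=1,2.$$

In that neighborhood, therefore,

$$\hat F_x(x+h)=\max\{h^u,\ m^1(h),\ m^2(h),\ -u-h^u\}+\tfrac12\|h\|^2 . \tag{5.4}$$

Let $h$ minimize the reduced function $\max\{h^u,m^j(h)\}+\frac12\|h\|^2$. The minimum is nonpositive, $g^j=O(u^2)$, and $\nabla g^j=O(u)$. Hence $\|h\|=O(u)$ and $h^u\le0$. For some $\mu\in[0,1]$,

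$$h=-\mu(1,0,0,0)-(1-\mu)(\nabla g^j+\tau\nabla q^j),\qquad\tau\triangleq\langle\nabla q^j,h\rangle . \tag{5.5}$$

The first component reads $\mu=-h^u-(1-\mu)\partial_ug^j$. This shows that $\mu=O(u)$ and $\mu>0$. Both terms of the maximum are therefore active, so $h^u=m^j(h)=O(u^2)$.

For $j=1$ we have $\nabla q^1=(0,a,w,1)$. Then (5.5) gives $h^a=O(u^2)$ and $h^b=-\tau+O(u^2)$, whence $2\tau=ah^w+O(u^2)$. The case $j=2$ is symmetric. Thus, with errors $O(u^2)$,

$$j=1:\qquad h^w=-\frac{w+u}{1+a^2/2},\qquad h^a=0,\qquad h^b=-\tfrac12ah^w, \tag{5.6a}$$

$$j=2:\qquad h^w=-\frac{4w+2u}{1+b^2/2},\qquad h^a=-\tfrac12bh^w,\qquad h^b=0. \tag{5.6b}$$

As $\delta,\rho,\bar u\to0$, the quantities below have the indicated limits, uniformly on $R_j$. Here $\vartheta$ is the minimum of the reduced function.

| $j$ | $w/u$ | $h^w/u$ | $m^j(h)/u^2$ | $m^{3-j}(h)/u^2$ | $\vartheta/u^2$ | $\psi(x+h)/u^2$ |
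|---|---|---|---|---|---|---|
| 1 | $1$ | $-2$ | $-\sigma-2$ | $-\sigma-3$ | $-\sigma$ | $5-\sigma$ |
| 2 | $-1$ | $2$ | $1-\sigma$ | $-\sigma$ | $3-\sigma$ | $9-\sigma$ |

The two terms of (5.4) that were omitted are strictly smaller than $m^j(h)$. Hence $h$ is a local minimizer, and so the global minimizer, of the convex function $\hat F_x(x+\cdot)$. That is, $h=h(x)$ and $\vartheta=\theta(x)$.

(b) *One iteration.* Since $(1-\alpha)\sigma=10$, the table shows that $\psi(x+h)<\alpha\theta(x)$. Also $h^u\le\theta(x)\le\alpha\theta(x)$. Thus (3.1) accepts the step $\lambda=1$.

By (5.6a-b), as $\rho,\bar u\to0$, the map that updates $v=w/u$ tends uniformly to $v\mapsto-1$ on $I_1$, and to $v\mapsto-3v-2$ on $I_2$. These limit maps send each interval into the interior of the other. Hence the iterates alternate between $R_1$ and $R_2$ as long as $a^2+b^2\le\rho^2$. They satisfy

$$(\sigma-2)u_i^2\le u_i-u_{i+1}\le(\sigma+3)u_i^2,\qquad|w_{i+1}-w_i|\ge u_i . \tag{5.7}$$

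(c) *The whole sequence.* Let $x_0$ lie in the interior of $R_1$, with $\rho^2/4<a_0^2+b_0^2<\rho^2/2$. By (5.6a-b), each step changes $a^2+b^2$ by $-abh^w+O(u^2)$, and changes $abw$ by $abh^w+O(u^2)$. It therefore changes $a^2+b^2+abw$ by $O(u^2)$.

By (5.7), the sum of the $u_i^2$ is at most $u_0/(\sigma-2)$. If $u_0$ is small enough, it follows by induction that $\rho^2/8\le a_i^2+b_i^2\le\rho^2$ for all $i$. Hence (5.7) holds for all $i$, and $u_i$ is of exact order $1/i$. Consequently, $w_i\to0$, and $a_i^2+b_i^2$ converges to a positive limit.

Each step increases the polar angle of $(a,b)$ by

$$\frac{ah^b-bh^a}{a^2+b^2}+O(u^2).$$

By (5.6a-b) and the table, the numerator is at least $\frac12a^2u-O(u^2)$ on $R_1$, and at least $\frac12b^2u-O(u^2)$ on $R_2$. Two consecutive steps therefore increase the angle by at least $\frac12u_i-O(u_i^2)$. The angle tends to infinity, while its increments tend to zero.

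Hence the accumulation points form a full circle in the plane $u=w=0$. Its points are feasible and have zero cost, so they are global minimizers. This proves (ii).

For (i), parts (a) and (b) apply with $a=b=\tau=0$ and the terms involving $q^l$ deleted. By (5.7), $(u_i,w_i)\to(0,0)$, which is the only feasible point with zero cost, and $\sum_i|w_{i+1}-w_i|\ge\sum_iu_i=\infty$. ■

**Remark 5.1 :** In (5.3), maximization over $y$ adds the term $\frac12\langle\nabla q^j,h\rangle^2$ to the direction finding problem. The two halves of each oscillation are then computed in different metrics, and they fail to cancel. By Theorem 3.1, every bounded sequence converges once $[-1,1]$ is replaced by any fixed finite grid. ■

## 6. A STEP SIZE RULE FOR SEMI-INFINITE PROBLEMS

The test (3.1) allows a feasible iterate to lose a fixed fraction of its slack $-\psi(x_i)$, even when $\hat F_{x_i}$ predicts a gain. The following rule prevents this. It is still the same at feasible and infeasible points.

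**Algorithm 6.1 :** Proceed as in Algorithm 3.1, with Step 2 replaced by

Step 2' : Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ that satisfies (3.1) and

$$\psi(x_i+\lambda h_i)\le(1-\lambda)\psi(x_i)+\lambda[\psi_+(x_i)+\theta(x_i)]. \tag{6.1}$$

■

Testing (6.1) uses only values already computed for (3.1). By Lemma 3.1, $\lambda_i\ge\beta/L$ on bounded sets.

In the next lemma, $K$ is a closed ball, $\bar\psi$ is a real number, and

$$u(x)\triangleq\psi^0(x)-\bar\psi,\qquad s(x)\triangleq-\psi(x).$$

**Lemma 6.1 :** There are $\kappa,\bar u,C>0$ such that, at every $x\in K$ with $s>0$ and $0<u\le\bar u$, we have $\omega>0$ and

$$\frac{\|h\|^2}{4\omega}\le\log\frac\omega s+C\omega u^{\kappa-2}. \tag{6.2}$$

**Proof :** For $t>0$, consider the pairs $(x,\delta)$ with $x\in K$, $u(x)=t$, and $0<\delta\le\min\{s(x),t/2\}$. By Proposition 2.2(i), such pairs exist either for no small $t$ or for all small $t$. In the first case there is nothing to prove. In the second, let $E(t)\le\infty$ be the supremum over these pairs of

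$$Q(x,\delta)\triangleq\big[\tfrac14\|h(x)\|^2-\omega(x)+\delta\big]/\delta^2 .$$

Choose definably a pair $(x(t),\delta(t))$ with $Q\ge\min\{E(t)-1,t^{-2}\}$. Put $x=x(t)$, $\delta=\delta(t)$, and $x'=x(t-\delta)$. By Proposition 2.2(ii), there is a $\kappa\in(0,\frac12]$ such that, for small $t$,

$$\|x'-x\|\le C\delta t^{\kappa-1},\qquad s(x')\ge s(x)(1-\delta/t)^C\ge\delta-C\delta^2/t .$$

Since $\psi^0(x')-\psi^0(x)=-\delta$, we have $F_x(x')\le-\delta+C\delta^2/t$. Now (2.3) gives $Q(x,\delta)\le Ct^{2\kappa-2}$, and hence $E(t)=O(t^{2\kappa-2})$.

Thus there are $\bar u\le1$ and $C_1\ge1$ such that, at all the points in question,

$$\tfrac14\|h\|^2\le\omega-\delta+C_1\delta^2u^{2\kappa-2},\qquad\forall\ 0<\delta\le\min\{s,u/2\}. \tag{6.3}$$

Let $\delta_*\triangleq u^{2-2\kappa}/(2C_1)\le u/2$. Taking $\delta=\min\{s,\delta_*\}$ in (6.3), we get $\omega\ge\delta/2>0$. There are two cases.

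Case (i): $s\le\delta_*$. Then $s\le2\omega$. Dividing (6.3) by $\omega$, with $\delta=s$, we obtain

$$\frac{\|h\|^2}{4\omega}\le1-\frac s\omega+4C_1\omega u^{2\kappa-2}\le\log\frac\omega s+4C_1\omega u^{\kappa-2}.$$

Case (ii): $s>\delta_*$. Then $\omega\ge\delta_*/2$, so $\omega u^{\kappa-2}\ge u^{-\kappa}/(4C_1)$. By (2.2), and since $s$ is bounded on $K$,

$$\frac{\|h\|^2}{4\omega}+\log\frac s\omega\le\frac12+\log\frac{2s}{\delta_*}\le Cu^{-\kappa}.$$

In both cases (6.2) follows. ■

**Theorem 6.1 :** Suppose that Assumption 2.1 holds. Then every bounded sequence constructed by Algorithm 6.1 has finite length, and converges to a point $x^*$ with $\theta(x^*)=0$.

**Proof :** The sequence is a descent sequence. By Lemma 3.2, we may assume that it is feasible, and we may assume that $\omega_i\triangleq\omega(x_i)>0$ for all $i$. Let $K$ be a closed ball containing it, and let $\bar\psi=\lim_i\psi^0(x_i)$. Write $u_i=u(x_i)$ and $s_i=s(x_i)$. By (3.3b) and (6.1),

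$$0<u_{i+1}\le u_i-\alpha\lambda_i\omega_i,\qquad s_{i+1}\ge(1-\lambda_i)s_i+\lambda_i\omega_i>0 .$$

By the concavity of the logarithm, $\lambda_i\log(\omega_i/s_i)\le\log(s_{i+1}/s_i)$ for $i\ge1$.

Let $\kappa\le\frac12$ be as in the proof of Lemma 6.1, and put $p=1-\kappa/2$. The inequality of the arithmetic and geometric means gives

$$\|h_i\|\le u_i^p\,\frac{\|h_i\|^2}{4\omega_i}+\omega_iu_i^{-p}.$$

Multiplying by $\lambda_i$ and using (6.2), we find that, for large $i$,

$$\|x_{i+1}-x_i\|\le u_i^p\log\frac{s_{i+1}}{s_i}+C\lambda_i\omega_iu_i^{\kappa/2-1}\le u_i^p\log\frac{s_{i+1}}{s_i}+C\big(u_i^{\kappa/2}-u_{i+1}^{\kappa/2}\big). \tag{6.4}$$

Let $S$ be an upper bound for $s$ on $K$. With the last constant $C$ in (6.4), define

$$\Phi_i\triangleq u_i^p\log(S/s_i)+Cu_i^{\kappa/2}\ge0 .$$

Since $u_{i+1}\le u_i$, the right hand side of (6.4) is at most $\Phi_i-\Phi_{i+1}$. Hence the length is finite. Finally, $\theta(x^*)=0$ follows from (3.4) and $\lambda_i\ge\beta/L$. ■

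## 7. CONCLUSION

On finite analytic problems, bounded sequences constructed by the unified phase I - phase II method converge, with no convexity and no constraint qualification. They may have infinite length, so the proof replaces the usual estimate of length by the construction of nearly conserved quantities. On semi-infinite problems the method can fail to converge even for polynomial data, and the test (6.1) repairs it. We have not obtained a rate of convergence in Theorem 3.1. In the absence of a constraint qualification, we assert of the limit only that it is a zero of the optimality function.
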